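\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Large Deviations of Lattice Networks with Sparse Random Connections: the Critical Moment Exponent and Long-Range Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study particles on a cube of $\Z^d$ with additive noise and unscaled Lipschitz interactions along the edges of a sparse random directed graph. MacLaurin showed that a process-level Large Deviation Principle (LDP) for the noise and the connections passes to the particles, provided that long connections are doubly exponentially rare and the noise has Gaussian tails. We prove that it suffices to control, at the exponential scale, the empirical moment of order $d^2$ of the connection lengths. If the interactions are unbounded we also need control of a logarithmic empirical moment of the noise. The exponent $d^2$ is optimal in every dimension: for each $0<\gamma<d^2$ there are bounded interactions, depending on the displacement and on the past, for which the LDP fails on the torus with independent connections of probability $p_k=e^{-|k|^\gamma}$. We also prove the LDP below this threshold, for independent connections with summable probabilities $p_k<1$ and arbitrary i.i.d.\ continuous noise, in two cases. The first is free boundary conditions. The second is the torus, when $p_k$ has power-law type decay and the interaction does not depend on the displacement.
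\end{abstract}

\section{Introduction}

This paper asks how quickly the connection probabilities of a spatial network must decay for its activity to satisfy a Large Deviation Principle (LDP). The motivation comes from neuroscience, where nearby neurons are the most likely to be connected, but a rare long connection may be as strong as a short one.

The classical description of a large population is a mean-field system such as
\begin{equation}\label{eq:mf}
dX^j_t=\Big[\mathfrak b(X^j_t)+\frac1N\sum_{k=1}^N\Lambda(X^j_t,X^k_t)\Big]dt+dW^j_t ,
\end{equation}
whose particles become independent as $N\to\infty$ \cite{Sz}. Its large deviations persist on random graphs with diverging degrees \cite{CDG,OR}. In the networks considered here there is no factor $1/N$, a typical particle has $O(1)$ afferent connections, and neighbours remain correlated. The natural macroscopic variable is then the process-level empirical measure.

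Faugeras and MacLaurin \cite{FM} proved an LDP for this measure when the couplings are deterministic and summable. MacLaurin \cite[Theorem 1]{M} treated random connections of full strength, and this is the result that we improve. He transfers an assumed LDP for the noise and the connections through the solution map. For independent connections, his hypotheses force the probability of a connection with displacement $k$ to satisfy $p_k\le \exp(-ae^{a|k|^d})$ for some $a>0$ and all large $|k|$. We know of no later LDP for this model under weaker decay.

Subsequent work on sparse networks has gone in other directions. Laws of large numbers under local weak convergence are proved in \cite{ORS,LRW}. LDPs for neighbourhood measures of locally tree-like graphs, without marks or with independent marks, are proved in \cite{BC,BOPR,RY,CRY}, and \cite{BOPR} deduces an LDP for gradient diffusions on sparse Erd\H{o}s--R\'enyi graphs. These LDPs do not cover graphs with lattice geometry. Infinite systems on graphs of unbounded degree are constructed in \cite{DF,GM}, and it is known that jump systems on such graphs can have several solutions (see the survey \cite{R}). For large deviations this difficulty is acute, because one has to handle every graph of finite cost, not only the typical ones.

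We prove three results.
\begin{itemize}
\item Theorem \ref{thm:main} gives the conclusion of \cite[Theorem 1]{M}, still for correlated noise and connections, under a bound on the empirical moment of order $d^2$ of the connection lengths. The Gaussian condition on the noise is weakened, and it is removed if the interactions are bounded. For independent connections, $p_k\le e^{-a|k|^{d^2}}$ suffices.
\item Theorem \ref{thm:sharp} shows that no smaller exponent works for this class of interactions, even with independent connections and i.i.d.\ noise.
\item Theorem \ref{thm:long} concerns independent connections with $p_k<1$ and i.i.d.\ noise. It gives the LDP for all summable $(p_k)$ under free boundary conditions. On the torus it covers summable power laws, if the interaction does not depend on $k$.
\end{itemize}
We leave one case open: the torus, with interactions independent of $k$, and decay strictly between power laws and $e^{-a|k|^{d^2}}$.

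The exponent arises from a competition. Suppose that a connection of length $r$ costs $r^{d^2}$, and that a cube of side $L$ has a budget of order $L^d$. Then a path across the cube needs about $L^{d/(d+1)}$ connections, each of which attenuates a perturbation. On the other hand, a single particle can afford about $L^{d/(d+1)}$ afferent connections, each of which amplifies it. For any smaller exponent the amplification wins, and one particle can influence the whole network.

Several of our tools are borrowed. The framework, and the one-sided estimates in Lemma \ref{lem:apriori}, follow \cite{FM,M}. Iterating Gronwall's inequality along a graph is a standard device, versions of which appear in \cite{DF,ORS,LRW}. The upper bound in Theorem \ref{thm:long} adapts the block construction of statistical mechanics \cite{L,G}.

The rest of the paper is organised in the following way. Section \ref{sec:model} contains the model, the results and the assumptions, and Section \ref{sec:example} applies them to a neural network. Theorem \ref{thm:main} is proved in Section \ref{sec:proof1}, using lemmas from Section \ref{sec:psi}. Theorems \ref{thm:sharp} and \ref{thm:long} are proved in Sections \ref{sec:proof2} and \ref{sec:proof3}.

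\medskip
\textit{Notation:}

We write $|\cdot|$ for the maximum norm on $\R^m$ and on $\Z^d$, and $V_n=\{j\in\Z^d:|j|\le n\}$, so that $|V_n|=(2n+1)^d$. The point of $V_n$ congruent to $j$ modulo $2n+1$ is $j\bmod V_n$. Fix $T>0$, and let $\T=\mathcal C([0,T],\R^m)$, $\norm{X}_t=\sup_{s\le t}|X_s|$ and $\bar\T=\T\times\{0,1\}^{\Z^d}$. Products carry the product topology.

Let $E$ be one of $\T$, $\bar\T$ and $\bar\T\times\T$. The shifts of $E^{\Z^d}$ are $(S^kx)^j=x^{j+k}$, and $\mathcal P_S(E^{\Z^d})$ is the set of shift-invariant probability measures, with the weak topology. We metrize it by
\[
\dist(\mu,\mu')=\sum_{i\ge1}2^{-i}|\mu(f_i)-\mu'(f_i)|,
\]
where $(f_i)$ is a convergence-determining sequence of continuous functions with $|f_i|\le1$, each depending on finitely many paths and finitely many $\{0,1\}$-valued coordinates. Balls in this metric are convex. The empirical measure of $x\in E^{V_n}$ is
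\[
\hat\mu^n(x)=\frac1{|V_n|}\sum_{j\in V_n}\delta_{S^j\tilde x},\qquad \tilde x^j=x^{j\bmod V_n}.
\]
Random elements $\xi_n$ satisfy an LDP with rate function $I$ if, for all closed $A$ and open $O$,
\[
\limsup_n\frac{\log\Prob(\xi_n\in A)}{|V_n|}\le-\inf_AI,\qquad
\liminf_n\frac{\log\Prob(\xi_n\in O)}{|V_n|}\ge-\inf_OI .
\]
The rate function is good if its level sets are compact.

\section{Outline of the Model and Results}\label{sec:model}

\subsection{The Model and the Main Theorems}

For $j\in V_n$, let $W^{n,j}\in\T$ be a random noise path. Let $J^{n,j,k}\in\{0,1\}$, $k\in\Z^d$, be random connection variables, of which finitely many are nonzero. We write $\Y^n=(W^{n,j},(J^{n,j,k})_k)_{j\in V_n}\in\bar\T^{V_n}$. The particles solve
\begin{equation}\label{eq:finite}
U^j_t=\int_0^t\Big(\mathfrak b_s(U^j)+\sum_kJ^{n,j,k}\Lambda^k_s\big(U^j,U^{(j+k)\bmod V_n}\big)\Big)ds+W^{n,j}_t .
\end{equation}
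This is the model of \cite{M}, in which $J^{n,j,k}=0$ for $k\notin V_n$. (The first arXiv version of \cite{M} also allowed non-binary connection variables, which we do not consider.) Assumptions \ref{as:b} and \ref{as:L} below are in force throughout. They involve a parameter $\kappa\in\{0,1\}$, with $\kappa=0$ for bounded interactions.

An \emph{input} is a point $Y=(w^j,(\omega^{j,k})_k)_{j\in\Z^d}$ of $\bar\T^{\Z^d}$. The degree and the range of site $j$ are
\[
D_j=\sum_k\omega^{j,k},\qquad R_j=\sup_k|k|\,\omega^{j,k}.
\]
The input is \emph{locally finite} if every $R_j$ is finite. In that case we may consider the infinite system
\begin{equation}\label{eq:infinite}
X^j_t=\int_0^t\Big(\mathfrak b_s(X^j)+\sum_k\omega^{j,k}\Lambda^k_s(X^j,X^{j+k})\Big)ds+w^j_t,\qquad j\in\Z^d .
\end{equation}
A path consists of steps $i\to i+k$ with $\omega^{i,k}=1$. Let $B_N(j)$ be the set of sites reached from $j$ in at most $N$ steps. We call a locally finite input \emph{tame} if for every $j$, as $N\to\infty$,
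\begin{equation}\label{eq:tame}
\max_{i\in B_N(j)}D_i=o(N),\qquad \kappa\max_{i\in B_N(j)}\log\big(1+\norm{w^i}_T\big)=O(N).
\end{equation}
Lemma \ref{lem:unique} shows that \eqref{eq:infinite} then has a unique solution $\Psi(Y)$, and also that \eqref{eq:finite} always has a unique solution. A measure $\nu\in\mathcal P_S(\bar\T^{\Z^d})$ is tame if $\nu$-almost every input is tame. For such $\nu$, let $\hat\Psi(\nu)$ be the law of $(Y,\Psi(Y))$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:b}--\ref{as:moment}, every $\nu$ with $I_\Y(\nu)<\infty$ is tame, and $\hat\mu^n(U)$ satisfies an LDP in $\mathcal P_S(\T^{\Z^d})$ with the good rate function
\[
I(\mu)=\inf\{I_\Y(\nu):\nu\text{ tame},\ \nu\circ\Psi^{-1}=\mu\}.
\]
\end{theorem}

The other two theorems concern independent inputs. Let $\rho$ be the law on $\bar\T$ of a path $w$ and of Bernoulli variables $(\omega^k)_k$ with means $(p_k)_k$, all mutually independent. Sample $Y$ from $\rho^{\Z^d}$, and put $W^{n,j}=w^j$ and
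\[
J^{n,j,k}=\omega^{j,k}\ind_{k\in V_n}\ \ (\text{\emph{periodic model}}),\qquad
J^{n,j,k}=\omega^{j,k}\ind_{j+k\in V_n}\ \ (\text{\emph{free model}}).
\]

\begin{theorem}\label{thm:sharp}
Let $d\ge1$ and $0<\gamma<d^2$. Consider the periodic model with $m=3$, $\mathfrak b=0$, $p_0=0$, $p_k=e^{-|k|^\gamma}$ for $k\ne0$, and $w=(\xi,0,0)$, where $\xi$ is a standard Brownian motion. There are interactions satisfying Assumption \ref{as:L} with $\kappa=0$ for which $\hat\mu^n(U)$ does not satisfy an LDP with any rate function. In particular, Theorem \ref{thm:main} is false if $d^2$ is replaced by $\gamma$ in Assumption \ref{as:moment}.
\end{theorem}

Let $\mathcal H$ denote relative entropy, and let $\nu_{V_n}$ be the marginal of $\nu$ on $V_n$. We use the following form of the process-level Sanov theorem, valid for any law $\rho$ on a Polish space \cite[Chapter 6]{RS}. For stationary $\nu$,
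\begin{equation}\label{eq:h}
h(\nu|\rho):=\lim_n\frac{\mathcal H(\nu_{V_n}|\rho^{V_n})}{|V_n|}=\sup_{n\ge0}\frac{\mathcal H(\nu_{V_n}|\rho^{V_n})}{|V_n|}.
\end{equation}
The function $h(\cdot|\rho)$ is affine, and the empirical measure $\hat\mu^n$ of an i.i.d.\ field with marginal $\rho$ satisfies an LDP with good rate function $h(\cdot|\rho)$.

Let $\mathcal F$ be the set of $\nu\in\mathcal P_S(\bar\T^{\Z^d})$ for which there is an $r$ such that $\bigcup_NB_N(0)\subset V_r$ almost surely. This set is convex and its elements are tame. For $\pi\in\mathcal P_S((\bar\T\times\T)^{\Z^d})$, define
\begin{equation}\label{eq:Ihat}
\hat I(\pi)=\lim_{\epsilon\downarrow0}\ \inf\big\{h(\nu|\rho):\nu\in\mathcal F,\ \dist(\hat\Psi(\nu),\pi)<\epsilon\big\}.
\end{equation}

\begin{theorem}\label{thm:long}
Suppose that Assumptions \ref{as:b} and \ref{as:L} hold, that $p_k<1$ for all $k$, and that $\sum_kp_k<\infty$. The law of $w$ is arbitrary. Consider either
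\begin{enumerate}
\item[(a)] the free model, or
\item[(b)] the periodic model, where $\Lambda^k$ does not depend on $k$ and, for some $A\ge1$ and $\mathfrak s>0$,
\begin{equation}\label{eq:power}
p_k\le A\,(|l|/|k|)^{\mathfrak s}\,p_l\qquad\text{whenever }1\le|k|\le|l| .
\end{equation}
\end{enumerate}
Then $\hat\mu^n(\Y^n,U)$ satisfies an LDP with the convex good rate function $\hat I$. Consequently $\hat\mu^n(U)$ satisfies an LDP with the good rate function $I(\mu)=\inf\{\hat I(\pi):\pi\text{ has second marginal }\mu\}$.

If the input marginal $\nu$ of $\pi$ is tame, then $\hat I(\pi)=h(\nu|\rho)$ when $\pi=\hat\Psi(\nu)$, and $\hat I(\pi)=\infty$ otherwise.
\end{theorem}

Summability cannot be dropped. Take $m=1$, $\mathfrak b=0$, $w=0$ and $\Lambda^k\equiv1$, so that $U^j_T$ is $T$ times the degree of $j$. If $\sum_kp_k=\infty$, the mass of $\hat\mu^n(U)$ escapes to infinity, and there is no LDP with a good rate function.

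\begin{corollary}\label{cor:lln}
In the setting of Theorem \ref{thm:long}, suppose that $\kappa=0$, or that $\Exp\norm{w}_T^a<\infty$ for some $a>0$. Then $\rho^{\Z^d}$ is tame, and $\mu_*=\rho^{\Z^d}\circ\Psi^{-1}$ is the only zero of $I$. For each $\epsilon>0$ the probability that $\dist(\hat\mu^n(U),\mu_*)\ge\epsilon$ decays exponentially in $|V_n|$, and $\hat\mu^n(U)\to\mu_*$ almost surely.
\end{corollary}

\subsection{Assumptions}\label{sec:assumptions}

The first two assumptions include the drifts and interactions of \cite{M}. They allow delays and plasticity. Below, $C$ is a fixed constant and a superscript $p$ denotes a coordinate of $\R^m$.

\begin{assumption}\label{as:b}
The map $\mathfrak b:[0,T]\times\T\to\R^m$ is continuous and bounded on bounded sets, and $|\mathfrak b_t(0)|\le C$. If $X^p_t\ge Z^p_t$, then $\mathfrak b^p_t(X)-\mathfrak b^p_t(Z)\le C\norm{X-Z}_t$.
\end{assumption}

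\begin{assumption}\label{as:L}
Each $\Lambda^k:[0,T]\times\T\times\T\to\R^m$ is continuous. There is $\kappa\in\{0,1\}$ such that for all $k$,
\begin{align*}
|\Lambda^k_t(X,Z)-\Lambda^k_t(X',Z')|&\le C\big(\norm{X-X'}_t+\norm{Z-Z'}_t\big),\\
|\Lambda^k_t(X,Z)|&\le C\big(1+\kappa\norm{X}_t\big).
\end{align*}
\end{assumption}

The third assumption is the same as in \cite{M}.

\begin{assumption}\label{as:ldp}
The measures $\hat\mu^n(\Y^n)$ satisfy an LDP in $\mathcal P_S(\bar\T^{\Z^d})$ with a good rate function $I_\Y$.
\end{assumption}

In the periodic and free models, the distance between $\hat\mu^n(\Y^n)$ and $\hat\mu^n((Y^j)_{j\in V_n})$ tends to zero uniformly in $Y$. Hence Assumption \ref{as:ldp} holds in both, with $I_\Y=h(\cdot|\rho)$.

\begin{assumption}\label{as:moment}
Let $\mathcal M_n=\sum_{j\in V_n}\big[\sum_k|k|^{d^2}J^{n,j,k}+\kappa\log^{d+1}(1+\norm{W^{n,j}}_T)\big]$. Then
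\[
\lim_{c\to\infty}\limsup_n\frac1{|V_n|}\log\Prob\big(\mathcal M_n>c|V_n|\big)=-\infty .
\]
\end{assumption}

By Chebyshev's inequality, this holds if each of the two parts of $\mathcal M_n$ has some exponential moment of size $e^{O(|V_n|)}$. For independent inputs it is therefore enough that, for some $a>0$, we have $p_k=O(e^{-a|k|^{d^2}})$ and $\Exp\exp(a\kappa\log^{d+1}(1+\norm w_T))<\infty$. In the same way, the model of Theorem \ref{thm:sharp} satisfies Assumption \ref{as:moment} with $\gamma$ in place of $d^2$.

Assumption \ref{as:moment} replaces Assumptions 3 and 5 of \cite{M}, and it follows from them. Assumption 5 there bounds an exponential moment of $\sum_j\norm{W^{n,j}}_T^2$, which takes care of the noise. Put $N_r=\sum_j\sum_{|k|>r}J^{n,j,k}$. Assumption 3 there gives $\Exp e^{A_rN_r}\le e^{a'|V_n|}$ for all $r\ge r_0$, where $A_r\ge ae^{a|V_r|}$ and $a,a'>0$. Now
\[
\sum_{j,k}|k|^{d^2}J^{n,j,k}\le r_0^{d^2}|V_{r_0}||V_n|+\sum_{r\ge r_0}\frac{(r+1)^{d^2}}{A_r}\,A_rN_r .
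\]
The weights $(r+1)^{d^2}/A_r$ are summable, so Jensen's inequality gives the required exponential moment. Thus Theorem \ref{thm:main} contains \cite[Theorem 1]{M}.

\section{An Application: FitzHugh--Nagumo Neurons with Long-Range Connections and Learning}\label{sec:example}

We revisit the neural network of \cite[Section 3]{M}. Here $m=2$, a path $X=(v,z)$ consists of a voltage and a recovery variable, and
\[
\mathfrak b_t(X)=\big(v_t-\tfrac13v_t^3-z_t,\ v_t+\mathfrak a-\mathfrak cz_t\big).
\]
Assumption \ref{as:b} holds because $-v^3$ is decreasing. For $Z=(v',z')$, the interaction is $\Lambda_t(X,Z)=(G_tf(v_t)f(v'_t),0)$. The synaptic weight follows the Hebbian rule
\[
\dot G_t=c_{+}(\bar G-G_t)\,\varphi(v_t)\varphi(v'_t)-c_{-}G_t,\qquad G_0\in[0,\bar G],
\]
where $c_\pm\ge0$, the functions $f$ and $\varphi$ are bounded and Lipschitz, and $\varphi\ge0$. The weight remains in $[0,\bar G]$, and by Gronwall's inequality it is Lipschitz in the two paths up to time $t$. So Assumption \ref{as:L} holds with $\kappa=0$.

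Theorem \ref{thm:main} therefore applies, under Assumptions \ref{as:ldp} and \ref{as:moment}, with no moment condition on the noise. Theorem \ref{thm:long}(b) and Corollary \ref{cor:lln} apply to any i.i.d.\ noise and to $p_k=\frac12(1+|k|)^{-\mathfrak s}$, for every $\mathfrak s>d$.

Gibbsian correlations may be added to these long-range connections. Multiply the law of $\Y^n$ by a density proportional to $\exp(|V_n|\Gamma(\hat\mu^n(\Y^n)))$, with $\Gamma$ bounded and continuous. By Varadhan's lemma the LDP persists, with rate function $\hat I(\pi)-\Gamma(\nu)$ plus a constant, where $\nu$ is the input marginal of $\pi$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

We transfer the LDP through the solution map, as in \cite{M}. The difference is that we obtain continuity of this map from uniqueness and compactness. This avoids estimates for a truncated system, whose constants grow exponentially in the volume of the truncation.

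\begin{proof}[Proof of Theorem \ref{thm:main}]
Define
\begin{gather*}
\mathcal M(Y)=\sum_k|k|^{d^2}\omega^{0,k}+\kappa\log^{d+1}\big(1+\norm{w^0}_T\big),\\
\mathcal A_c=\{\nu\in\mathcal P_S(\bar\T^{\Z^d}):\nu(\mathcal M)\le c\}.
\end{gather*}
Since $\mathcal M$ is nonnegative and lower semicontinuous, $\mathcal A_c$ is closed. Its elements are tame by Lemma \ref{lem:tame}, and they satisfy $\nu(R_0>r)\le cr^{-d^2}$. By Lemma \ref{lem:cont}, the map $\Psi_*(\nu)=\nu\circ\Psi^{-1}$ is continuous on $\mathcal A_c$. By Lemma \ref{lem:unique}, $\hat\mu^n(U)=\Psi_*(\hat\mu^n(\Y^n))$.

Assumption \ref{as:moment} states that
\[
\ell(c):=-\limsup_n\frac1{|V_n|}\log\Prob\big(\hat\mu^n(\Y^n)\notin\mathcal A_c\big)\longrightarrow\infty\quad\text{as }c\to\infty .
\]
The lower bound in Assumption \ref{as:ldp} gives $I_\Y\ge\ell(c)$ outside $\mathcal A_c$. Each level set of $I_\Y$ therefore lies in some $\mathcal A_c$. It follows that measures of finite rate are tame, and that $\{I\le a\}=\Psi_*(\{I_\Y\le a\})$ is compact.

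Let $A$ be closed. Then $\{\nu\in\mathcal A_c:\Psi_*(\nu)\in A\}$ is closed, so
\[
\limsup_n\frac1{|V_n|}\log\Prob\big(\hat\mu^n(U)\in A\big)\le-\min\big\{\inf_AI,\ \ell(c)\big\}.
\]
Letting $c\to\infty$ gives the upper bound.

Let $O$ be open, and let $\nu$ satisfy $I_\Y(\nu)<\infty$ and $\Psi_*(\nu)\in O$. Choose $c$ with $\ell(c)>I_\Y(\nu)$. Then $\nu\in\mathcal A_c$, and $\nu$ has an open neighbourhood $O'$ with $\Psi_*(O'\cap\mathcal A_c)\subset O$. Hence
\[
\Prob\big(\hat\mu^n(U)\in O\big)\ge\Prob\big(\hat\mu^n(\Y^n)\in O'\big)-\Prob\big(\hat\mu^n(\Y^n)\notin\mathcal A_c\big).
\]
The first term on the right is at least $\exp(-|V_n|(I_\Y(\nu)+o(1)))$, and the second is exponentially smaller. This gives the lower bound.
\end{proof}

\section{Existence, Uniqueness and Continuity of the Solution Map}\label{sec:psi}

We begin with estimates for a single particle.

\begin{lemma}\label{lem:apriori}
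Let $X$ and $Z$ solve \eqref{eq:infinite} for the same locally finite input, and put $\delta_j(t)=\norm{X^j-Z^j}_t$. Then
\begin{align}
1+\norm{X^j}_T&\le\big(1+2\norm{w^j}_T\big)e^{CT(1+D_j)},\label{eq:apriori}\\
\delta_j(t)&\le C\int_0^t\Big((1+D_j)\delta_j(s)+\sum_k\omega^{j,k}\delta_{j+k}(s)\Big)ds.\label{eq:diff}
\end{align}
If $\kappa=0$, then also $\delta_j(T)\le2CTD_je^{CT}$. Finally, if $R_j\le r$ and $w^j$ lies in a compact set $\mathcal K$, then $X^j$ lies in a compact set that depends only on $r$ and $\mathcal K$.
\end{lemma}

\begin{proof}
Suppose that $X^{j,p}_t>0$. Let $\tau$ be the last zero of $X^{j,p}$ before $t$, with $\tau=0$ if there is none. In either case $|X^{j,p}_\tau-w^{j,p}_\tau|\le\norm{w^j}_T$. On $[\tau,t]$, Assumption \ref{as:b} gives $\mathfrak b^p_s(X^j)\le C(1+\norm{X^j}_s)$. We integrate over $[\tau,t]$, and treat negative values symmetrically, to find
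\[
\norm{X^j}_t\le2\norm{w^j}_T+C(1+D_j)\int_0^t\big(1+\norm{X^j}_s\big)ds .
\]
Gronwall's inequality gives \eqref{eq:apriori}.

The same argument applies to $X^{j,p}-Z^{j,p}$, which vanishes at time $0$ and contains no noise term. It gives
\[
\delta_j(t)\le\int_0^t\Big(C\delta_j(s)+\sum_k\omega^{j,k}\big|\Lambda^k_s(X^j,X^{j+k})-\Lambda^k_s(Z^j,Z^{j+k})\big|\Big)ds .
\]
The Lipschitz bound on $\Lambda^k$ yields \eqref{eq:diff}. If $\kappa=0$, the sum is at most $2CD_j$, and Gronwall's inequality yields the bound on $\delta_j(T)$.

For the last claim, $D_j\le|V_r|$, so \eqref{eq:apriori} bounds $X^j$. The path $X^j-w^j$ therefore starts at $0$ and has a Lipschitz constant that depends only on $r$ and $\mathcal K$. The Arzel\`a--Ascoli theorem completes the proof.
\end{proof}

\begin{lemma}\label{lem:unique}
For each tame input, \eqref{eq:infinite} has exactly one solution $\Psi(Y)$. The map $\Psi$ is Borel and commutes with the shifts. Equation \eqref{eq:finite} has exactly one solution, and
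\[
\hat\mu^n(\Y^n,U)=\hat\Psi\big(\hat\mu^n(\Y^n)\big).
\]
\end{lemma}

\begin{proof}
\emph{Existence.} Let $a_j$ be the right side of \eqref{eq:apriori}. In the $j$th equation, clip each coordinate of $X^j$ to $[-a_j,a_j]$ inside $\mathfrak b$ and inside the first argument of $\Lambda^k$. The modified drift is bounded by a constant $L_j$. Consider the set of $X$ such that each $X^j-w^j$ is $L_j$-Lipschitz and starts at $0$. It is compact and convex, and the modified right side of \eqref{eq:infinite} maps it continuously into itself. The Schauder--Tychonoff theorem provides a fixed point. Clipping preserves signs and does not increase norms, so the proof of \eqref{eq:apriori} applies to this fixed point. Hence the clipping is inactive.

\emph{Uniqueness.} Take two solutions and fix $j$. Put $F_N(t)=\max_{i\in B_N(j)}\delta_i(t)$ and $\bar D_N=\max_{i\in B_N(j)}D_i$. For $q<N$, \eqref{eq:diff} gives
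$F_q(t)\le C(1+2\bar D_N)\int_0^tF_{q+1}(s)\,ds$. By iteration,
\[
\delta_j(T)\le\frac{\big(CT(1+2\bar D_N)\big)^N}{N!}\,F_N(T).
\]
By \eqref{eq:tame} and Lemma \ref{lem:apriori}, $F_N(T)\le e^{O(N)}$ for either value of $\kappa$. Since $\bar D_N=o(N)$ and $N!\ge(N/e)^N$, the right side tends to zero.

The tame inputs form a shift-invariant Borel set, and $\Psi$ has a Borel graph, so $\Psi$ is Borel. By uniqueness it commutes with the shifts. The periodic extension of $\Y^n$ has bounded degrees and bounded noise. It is therefore tame, and its solution is periodic. Periodic solutions for this input correspond exactly to solutions of \eqref{eq:finite}, which proves the remaining claims.
\end{proof}

The exponent $d^2$ enters through the next lemma. Recall $\mathcal M$ from Section \ref{sec:proof1}.

\begin{lemma}\label{lem:tame}
If $\nu\in\mathcal P_S(\bar\T^{\Z^d})$ and $\nu(\mathcal M)<\infty$, then $\nu$ is tame.
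\end{lemma}

\begin{proof}
Put $G_j=\sum_k|k|^{d^2}\omega^{j,k}$. Since $R_j^{d^2}\le G_j$, the input is almost surely locally finite. By stationarity it suffices to check \eqref{eq:tame} at $j=0$.

List the connections of a site in order of increasing length. The $i$th one satisfies $(2|k|+1)^d\ge i$, so $|k|\ge i^{1/d}/3$ for $i\ge2$. Thus $G_j\ge3^{-d^2}\sum_{i=2}^{D_j}i^d$, and
\[
F_j:=\Big(D_j+\kappa\log\big(1+\norm{w^j}_T\big)\Big)^{d+1}
\]
is integrable. Consequently $\sum_j\nu(F_j>\epsilon|j|^d)<\infty$ for each $\epsilon>0$. By the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:maxdeg}
\max_{j\in V_L}\Big(D_j+\kappa\log\big(1+\norm{w^j}_T\big)\Big)=o\big(L^{d/(d+1)}\big).
\end{equation}

We next bound the number of steps needed to leave $V_L$. For a fixed integer $r$, the multiparameter ergodic theorem shows that $|V_L|^{-1}\sum_{j\in V_L}G_j\ind_{R_j>r}$ converges almost surely to the conditional expectation of $G_0\ind_{R_0>r}$ given the invariant $\sigma$-algebra. This limit decreases to zero as $r\to\infty$. With $r(L)=L^{1/(d+1)}$, it follows that almost surely
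\[
\sum_{j\in V_L}R_j\ind_{R_j>r(L)}\le r(L)^{1-d^2}\sum_{j\in V_L}G_j\ind_{R_j>r(L)}=L^{1-d}\,o(L^d)=o(L).
\]
Let $0=j_0,j_1,\dots,j_N$ be a self-avoiding path that first leaves $V_L$ at step $N$. Once $L$ exceeds a random threshold, which does not depend on the path,
\[
L<\sum_{i<N}R_{j_i}\le Nr(L)+L/2,
\]
so that $N>\frac12L^{d/(d+1)}$. For large $N$ we therefore have $B_N(0)\subset V_L$ with $L=\lceil(2N)^{(d+1)/d}\rceil$. Together with \eqref{eq:maxdeg}, this proves \eqref{eq:tame}.
\end{proof}

A \emph{solution law} is a stationary law of a pair $(Y,X)$ under which, almost surely, $Y$ is locally finite and $X$ solves \eqref{eq:infinite}.

\begin{lemma}\label{lem:cont}
Let $(\pi_i)$ be solution laws whose input marginals $\nu_i$ converge to $\nu$. Suppose that $\eta(r):=\sup_i\nu_i(R_0>r)\to0$ as $r\to\infty$. Then $(\pi_i)$ is tight and each limit point is a solution law. If $\nu$ is tame, then $\pi_i\to\hat\Psi(\nu)$.
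\end{lemma}

\begin{proof}
The laws of $w^0$ are tight. By the last claim of Lemma \ref{lem:apriori}, so are the laws of $X^0$. By stationarity, $(\pi_i)$ is tight. Let $\pi$ be a limit point. The set $\{R_0>r\}$ is open, so $\pi(R_0>r)\le\eta(r)$, and the input is $\pi$-almost surely locally finite. The function
\[
e_r=1\wedge\sup_{t\le T}\Big|X^0_t-w^0_t-\int_0^t\Big(\mathfrak b_s(X^0)+\sum_{|k|\le r}\omega^{0,k}\Lambda^k_s(X^0,X^k)\Big)ds\Big|
\]
is continuous, and $\pi_i(e_r)\le\eta(r)$. Hence $\pi(e_r)\le\eta(r)$. Letting $r\to\infty$ shows that \eqref{eq:infinite} holds $\pi$-almost surely at site $0$, and so at every site. If $\nu$ is tame, Lemma \ref{lem:unique} gives $\pi=\hat\Psi(\nu)$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:proof2}

We construct a network that detects the size of the torus. For each $l$, every particle compares its own Brownian increments with increments relayed from distance $3^l$. A successful comparison releases a small signal, which can then be spread and amplified. On a torus of side $3^l$, the relay can return a particle's own increments, and the signal reaches a positive fraction of the network at bounded cost per site. If the side is not a power of $3$, comparisons succeed only by a much more costly coincidence.

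Let $\mathbf e_1,\dots,\mathbf e_d$ be the unit vectors of $\Z^d$. In this section sites are read modulo $2n+1$.

\subsection{The Interactions}

Choose $\alpha\in(\frac1{d+1},1)$ such that
\begin{equation}\label{eq:alpha}
\alpha(\gamma-1)<d-1,\qquad\alpha(d+\gamma)<d .
\end{equation}
This is possible because $\gamma<d^2$ makes both inequalities strict at $\alpha=\frac1{d+1}$. For $l\ge1$, put
\[
r_l=3^{\lfloor\alpha l\rfloor},\qquad M_l=3^l/r_l,\qquad K_l=3^{(2d+1)l},\qquad\beta_l=\tfrac12\,3^{-(2d+3)l}.
\]
By \eqref{eq:alpha},
\[
c_0:=\sum_{l\ge1}3^{-dl}\Big(dM_lr_l^\gamma+(4r_l+1)^d(2r_l)^\gamma\Big)<\infty .
\]
Let $c_1=6(c_0+2)(7d)^d$. We omit the index $l$ when it is fixed.

\emph{Window $l$} is a time interval made of the following consecutive \emph{slots}:
\begin{enumerate}
\item $(M+1)K$ relay slots of length $2\beta$, numbered in order of time;
\item one test slot of length $2\beta$;
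\item $2dM$ spreading slots of length $2\beta$;
\item one amplification slot of length $l^{-2}$.
\end{enumerate}
Its length is at most $(2d+3)3^{-l}+l^{-2}$. Let $t_l$ be the sum of the lengths of the windows with index at least $l$, and place window $l$ on $[t_{l+1},t_l]$. Larger scales thus act earlier.

We use only the windows $l\ge l_0$. Here $l_0$ is so large that $t_{l_0}\le T$ and
\begin{gather}
\beta_l^{(2d+1)M_l+2}\exp\big(r_l^d/(2l^2)\big)\ge1\quad\text{for all }l\ge l_0,\label{eq:gain}\\
\sum_{l\ge l_0}2^{-K_l}\exp\big(c_13^{2dl}\big)\le1 .\label{eq:rare}
\end{gather}
Condition \eqref{eq:gain} can be met because $M_l\log(1/\beta_l)=O(l3^{(1-\alpha)l})$, $r_l^d\ge3^{d(\alpha l-1)}$ and $d\alpha>1-\alpha$.

Fix a window. For $X=(\xi,y,u)\in\T$, let $\Delta_aX$ be the increment over relay slot $a$ of $\xi$ if $a\le K$, and of $y$ if $a>K$. Put $\sigma(x)=\max(-1,\min(x,1))$ and
\[
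g_l(X)=\Big(\beta^{M+1}-\max_{a\le K}\big|\Delta_{MK+a}X-\beta^M\Delta_aX\big|\Big)^+ .
\]
On each slot, let $\chi$ be the tent function of height $1$ that vanishes at the endpoints. Its integral is half the length of the slot. Let $Z=(\xi',y',u')$, and let $t$ lie in a slot that begins at time $s$. We define $\Lambda^k_t(X,Z)$ to be $\chi(t)$ times
\[
\begin{cases}
(0,\ \sigma(\Delta_{a-K}Z),\ 0)&\text{in relay slot }a>K,\text{ if }k=r\mathbf e_1,\\
(0,\ 0,\ g_l(X))&\text{in the test slot, if }k=r\mathbf e_1,\\
(0,\ 0,\ \sigma(u'_s)^+)&\text{in a spreading slot, if }k\in\{r\mathbf e_1,\dots,r\mathbf e_d\},\\
(0,\ 0,\ \sigma(u_t)^+)&\text{in the amplification slot, if }r<|k|\le2r .
\end{cases}
\]
In all other cases $\Lambda^k_t=0$. Each $k$ is used in finitely many slots, and each expression involves only times up to $t$. So Assumption \ref{as:L} holds with $C=4$ and $\kappa=0$.

Write $U^j=(\xi^j,y^j,u^j)$. The $\xi^j$ are independent Brownian motions, independent of the connections. Each $u^j$ is nondecreasing and starts at $0$. For $a>K$,
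\[
\Delta_aU^j=\beta J^{n,j,r\mathbf e_1}\sigma(\Delta_{a-K}U^{j+r\mathbf e_1}).
\]
We iterate this $M$ times, noting that $\sigma$ is the identity on $[-\beta,\beta]$. With $\epsilon_j=\prod_{i=0}^{M-1}J^{n,j+ir\mathbf e_1,r\mathbf e_1}$, the result is
\begin{equation}\label{eq:test}
g_l(U^j)=\beta^M\Big(\beta-\max_{a\le K}\big|\Delta_aU^j-\epsilon_j\,\sigma(\Delta_aU^{j+3^l\mathbf e_1})\big|\Big)^+ .
\end{equation}
All increments in \eqref{eq:test} are Brownian increments within window $l$.

Let $\zeta=3^{-dl_0}$, and define the continuous functional $\phi(\mu)=\Exp^\mu[\sigma(u^0_T)^+]$.

\subsection{Two Families of Tori}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The closed set $\{\phi\ge\zeta\}$ is contained in the open set $\{\phi>\zeta/2\}$. An LDP would therefore imply
\[
\limsup_n\frac{\log\Prob(\phi(\hat\mu^n(U))\ge\zeta)}{|V_n|}\le\liminf_n\frac{\log\Prob(\phi(\hat\mu^n(U))>\zeta/2)}{|V_n|}.
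\]
By Lemma \ref{lem:match} the left side is at least $-c_0$. By Lemma \ref{lem:nomatch} the right side is at most $-c_0-1$. This is a contradiction. The last sentence of the theorem follows from Section \ref{sec:assumptions}.
\end{proof}

\begin{lemma}\label{lem:match}
If $2n+1=3^L$ with $L$ large, then $\Prob(\phi(\hat\mu^n(U))\ge\zeta)\ge\frac12e^{-c_0|V_n|}$.
\end{lemma}

\begin{proof}
Take $L\ge l_0$ with $2r_L\le n$. For each $l_0\le l\le L$ and each site $j\in3^l\Z^d$ of the torus, we require that
\begin{align*}
J^{n,j+ar_l\mathbf e_i,\,r_l\mathbf e_i}&=1\qquad(0\le a<M_l,\ 1\le i\le d),\\
J^{n,j,k}&=1\qquad(r_l<|k|\le2r_l).
\end{align*}
There are $3^{-dl}|V_n|$ such sites at scale $l$, so these requirements have probability at least $e^{-c_0|V_n|}$. We also require that $|\Delta_aU^0|\le1$ for all $a\le K_L$ in window $L$. This event is independent of the connections. By Chebyshev's inequality its probability is at least $1-2\beta_LK_L\ge\frac12$.

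We show by downward induction on $l$ that $u^j\ge1$ at the end of window $l$, for all $j\in3^l\Z^d$. First, when the spreading slots of window $l$ begin, every site of $3^{l+1}\Z^d$ has $u\ge\beta^{M+2}$. For $l<L$ this follows from the induction hypothesis. For $l=L$ the only such site is $0$. Since $\epsilon_0=1$ and $3^L\mathbf e_1\equiv0$, \eqref{eq:test} gives $g_L(U^0)=\beta^{M+1}$, so $u^0$ gains $\beta^{M+2}$ in the test slot.

From each $j\in3^l\Z^d$, the required connections provide a path to $3^{l+1}\Z^d$ with at most $2dM$ steps, each of the form $r\mathbf e_i$. Consider one step $x\to x'$ of this path. If $u^{x'}\ge v$ at the start of a spreading slot, where $v\le1$, then $u^x\ge\beta v$ at its end. Hence $u^j\ge\beta^{(2d+1)M+2}$ when the amplification slot begins.

There are at least $r^d$ vectors with $r<|k|\le2r$, so in that slot $\dot u^j\ge r^d\chi\min(u^j,1)$. By \eqref{eq:gain}, $u^j\ge1$ at its end, which completes the induction. The case $l=l_0$ gives $\phi(\hat\mu^n(U))\ge\zeta$.
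\end{proof}

\begin{lemma}\label{lem:nomatch}
If $2n+1$ is not a power of $3$, then $\Prob(\phi(\hat\mu^n(U))>\zeta/2)\le e^{-(c_0+1)|V_n|}$.
\end{lemma}

\begin{proof}
Say that $j$ passes test $l$ if $g_l(U^j)>0$, and let $N_l$ be the number of sites that do so. Only the finitely many windows with $r_l\le n$ affect the dynamics. The variable $u^j$ can leave $0$ in only two ways. Either $j$ passes a test, or some $u^{j+r\mathbf e_i}$ is already positive at the start of a spreading slot.

So if $u^j_T>0$, there is an $l$ such that $j$ lies within distance $\sum_{i\le l}2dM_ir_i\le3d\,3^l$ of a site that passed test $l$. With $v_l=(7d\,3^l)^d$, this gives
\begin{equation}\label{eq:influence}
|V_n|\,\phi(\hat\mu^n(U))\le\sum_{l\ge l_0}v_lN_l .
\end{equation}

Condition on the connections $J^n$. By \eqref{eq:test} the $N_l$ are then independent, since they depend on Brownian increments in disjoint windows. Fix $l$. As $2n+1$ does not divide $3^l$, the permutation $j\mapsto j+3^l\mathbf e_1$ of the torus has no fixed point. We can therefore split the torus into three classes, none of which contains both a site and its image.

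Condition also on the Brownian motions outside one class. The sites in that class then pass test $l$ independently. Passing requires each of $K$ independent Gaussian variables of variance $2\beta$ to fall in a prescribed interval of length $2\beta$. This has probability at most $(\beta/\pi)^{K/2}\le2^{-K}$. H\"older's inequality over the three classes gives, for $\lambda>0$,
\[
\Exp\big[e^{\lambda v_lN_l}\mid J^n\big]\le\exp\big(|V_n|\,2^{-K_l}e^{3\lambda v_l}\big).
\]
Take $\lambda=2(c_0+2)/\zeta$. For $l\ge l_0$ we have $1/\zeta\le3^{dl}$, so $3\lambda v_l\le c_13^{2dl}$. By \eqref{eq:rare}, \eqref{eq:influence} and Chebyshev's inequality, the probability in the lemma is at most $\exp(-\lambda\zeta|V_n|/2+|V_n|)=e^{-(c_0+1)|V_n|}$.
\end{proof}

\section{Proof of Theorem \ref{thm:long}}\label{sec:proof3}

We no longer rely on uniqueness for all inputs of finite entropy. Instead we cut the lattice into blocks with no connections between them. Summability of $(p_k)$ makes the cost of this cut negligible.

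Write $\hat\pi^n=\hat\mu^n(\Y^n,U)$ and $\theta_k=-\log(1-p_k)$. The hypotheses give $\sum_k\theta_k<\infty$.

\begin{proof}[Proof of Theorem \ref{thm:long}]
By \eqref{eq:Ihat}, $\hat I$ is lower semicontinuous. It is convex, because $\mathcal F$ is convex, $h(\cdot|\rho)$ and $\hat\Psi$ are affine, and $\dist$ is jointly convex.

Lemma \ref{lem:lower} gives the lower bound for open sets. Lemma \ref{lem:upper} and a finite covering give the upper bound for compact sets. With the exponential tightness of Lemma \ref{lem:tight}, the upper bound extends to closed sets and $\hat I$ is good \cite[Lemma 1.2.18]{DZ}. The contraction principle gives the LDP for $\hat\mu^n(U)$. Contracting onto the input instead, and using the uniqueness of rate functions, we obtain
\begin{equation}\label{eq:contract}
\inf\{\hat I(\pi):\pi\text{ has input marginal }\nu\}=h(\nu|\rho).
\end{equation}

Suppose that $\hat I(\pi)<\infty$. Then $\pi=\lim_i\hat\Psi(\nu_i)$ with $\nu_i\in\mathcal F$ and $\sup_ih(\nu_i|\rho)<\infty$. By \eqref{eq:h} with $n=0$, and the entropy inequality,
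\[
\nu_i(R_0>r)\le\frac{h(\nu_i|\rho)+\log2}{-\log\rho^{\Z^d}(R_0>r)} .
\]
This tends to zero as $r\to\infty$, uniformly in $i$. By Lemma \ref{lem:cont}, if the input marginal $\nu$ of $\pi$ is tame, then $\pi=\hat\Psi(\nu)$. Together with \eqref{eq:contract}, this proves the last assertion.
\end{proof}

\begin{lemma}\label{lem:lower}
If $O$ is open, $\nu\in\mathcal F$ and $\hat\Psi(\nu)\in O$, then
\[
\liminf_n|V_n|^{-1}\log\Prob(\hat\pi^n\in O)\ge-h(\nu|\rho).
\]
\end{lemma}

\begin{proof}
Choose $r$ with $\nu(R_0\le r)=1$. By Lemma \ref{lem:cont}, $\nu$ has an open neighbourhood $O'$ such that $O$ contains every solution law with input marginal in $O'$ and with $R_0\le r$ almost surely.

Let $E$ be the event that $\omega^{j,k}=0$ for all $j\in V_n$ and $|k|>r$. It has probability $e^{-\vartheta|V_n|}$, where $\vartheta=\sum_{|k|>r}\theta_k$. Given $E$, the variables $(Y^j)_{j\in V_n}$ are i.i.d.\ with the law $\rho'$ obtained from $\rho$ by setting $p_k=0$ for $|k|>r$. We have
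\[
\Prob(\hat\pi^n\in O)\ge e^{-\vartheta|V_n|}\,\Prob\big(\hat\mu^n(\Y^n)\in O'\mid E\big).
\]
By the input LDP for $\rho'$, the lower limit in the lemma is at least $-\vartheta-h(\nu|\rho')$. This equals $-h(\nu|\rho)$, because $d\rho'/d\rho=e^\vartheta$ on configurations of range at most $r$.
\end{proof}

\begin{lemma}\label{lem:upper}
For each $\pi$ and $\epsilon>0$, the events $E_n=\{\dist(\hat\pi^n,\pi)<\epsilon\}$ satisfy
\[
\limsup_n\frac{\log\Prob(E_n)}{|V_n|}\le-\inf\big\{h(\nu|\rho):\nu\in\mathcal F,\ \dist(\hat\Psi(\nu),\pi)<2\epsilon\big\}.
\]
\end{lemma}

\begin{proof}
We need only consider those $n$ with $\Prob(E_n)>0$.

\emph{Step 1: an isolated block.} We define $Y^*\in\bar\T^{V_n}$. In case (a), $Y^*=\Y^n$. In case (b) we keep the noise, and relabel the connection variable with index $(j,k)$, $k\in V_n$, as $(j,k^*)$, where
\[
k^*=\big((j+k)\bmod V_n\big)-j .
\]
All other connection variables are set to zero. For fixed $j$, the map $k\mapsto k^*$ is a bijection from $V_n$ to $V_n-j$. If $j+k\in V_n$, then $k^*=k$. Otherwise we call the pair $(j,k)$ \emph{wrapped}, and then $1\le|k|\le n<|k^*|\le2n$.

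In both cases $Y^*$ determines $\Y^n$, and no connection of $Y^*$ leaves $V_n$. Moreover, $U$ solves the equations \eqref{eq:infinite} for $j\in V_n$ with input $Y^*$. In case (b) this uses the fact that $\Lambda^k$ does not depend on $k$.

\emph{Step 2: its entropy.} Let $P^*$ be the law of $Y^*$, and let $Q^*$ be its law given $E_n$. We claim that for each $\lambda>0$,
\begin{equation}\label{eq:entropy}
\mathcal H(Q^*|\rho^{V_n})\le-(1+\lambda^{-1})\log\Prob(E_n)+o(|V_n|).
\end{equation}
We have $P^*\ll\rho^{V_n}$, using \eqref{eq:power} in case (b), and
\[
\mathcal H(Q^*|\rho^{V_n})=-\log\Prob(E_n)+\Exp\Big[\log\frac{dP^*}{d\rho^{V_n}}(Y^*)\,\Big|\,E_n\Big].
\]
The density is a product over the connection variables. Each index $(j,l)$ with $j+l\notin V_n$ contributes $\theta_l$ to its logarithm. For a given $l$, the fraction of such $j$ is at most $d|l|/(2n)$. By dominated convergence, these terms sum to at most
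\[
|V_n|\sum_l\theta_l\min\{1,d|l|/(2n)\}=o(|V_n|).
\]
In case (a) there are no other terms, and \eqref{eq:entropy} follows.

In case (b) the wrapped pairs also contribute. An absent connection contributes at most $\theta_{k^*}$, and these terms sum to at most $|V_n|\sum_{|l|>n}\theta_l=o(|V_n|)$. By \eqref{eq:power}, a present connection contributes
\[
\log(p_k/p_{k^*})\le\log\big(A(2n/|k|)^{\mathfrak s}\big).
\]
The law of $\Y^n$ and the event $E_n$ are invariant under translations of the torus. Hence $\Prob(J^{n,j,k}=1\mid E_n)$ does not depend on $j$. The conditional mean of the contribution of the present connections is thus at most $\Exp[F_n\mid E_n]$, where
\[
F_n=\sum_{j\in V_n}\sum_{1\le|k|\le n}a_n(k)J^{n,j,k},\qquad a_n(k)=\frac{d|k|}{2n}\log\big(A(2n/|k|)^{\mathfrak s}\big).
\]
The numbers $a_n(k)$ are uniformly bounded, and they tend to zero for each fixed $k$. By dominated convergence,
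\[
\log\Exp e^{\lambda F_n}\le|V_n|\sum_{1\le|k|\le n}p_k\big(e^{\lambda a_n(k)}-1\big)=o(|V_n|).
\]
Jensen's inequality gives $\lambda\Exp[F_n\mid E_n]\le\log\Exp e^{\lambda F_n}-\log\Prob(E_n)$. This proves \eqref{eq:entropy}.

\emph{Step 3: a stationary measure.} Fill the blocks $V_n+(2n+1)z$, $z\in\Z^d$, with independent samples from $Q^*$. Then shift by an independent uniform element of $V_n$. The resulting law $\nu_n$ is stationary and belongs to $\mathcal F$. Each translate of $V_L$ meets $(1+o(1))|V_L|/|V_n|$ blocks as $L\to\infty$. Convexity, monotonicity and additivity of relative entropy therefore give
\begin{equation}\label{eq:block}
h(\nu_n|\rho)\le|V_n|^{-1}\mathcal H(Q^*|\rho^{V_n}).
\end{equation}

By Step 1, the solution in each block is the copy of $U$ that belongs to the sample in that block. Let $|f|\le1$ depend only on the paths at sites of $V_q$ and on the $\omega^{j,k}$ with $j,k\in V_q$. For shifts in $V_{n-2q}$, the function $f$ sees neither another block nor a relabelled connection. So for $n\ge2q$,
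\[
\big|\hat\Psi(\nu_n)(f)-\Exp[\hat\pi^n(f)\mid E_n]\big|\le2\big(1-|V_{n-2q}|/|V_n|\big).
\]
Thus $\dist(\hat\Psi(\nu_n),\Exp[\hat\pi^n\mid E_n])\to0$. By convexity, $\Exp[\hat\pi^n\mid E_n]$ is within $\epsilon$ of $\pi$. Hence $\dist(\hat\Psi(\nu_n),\pi)<2\epsilon$ for large $n$. We combine \eqref{eq:entropy} with \eqref{eq:block}, and let $n\to\infty$ and then $\lambda\to\infty$.
\end{proof}

\begin{lemma}\label{lem:tight}
The laws of $\hat\pi^n$ are exponentially tight.
\end{lemma}

\begin{proof}
For each $i\ge1$, choose a compact $\mathcal K_i\subset\T$ and an integer $r_i$ such that the event
\[
\{w^j\notin\mathcal K_i\}\cup\{\omega^{j,k}=1\text{ for some }|k|>r_i\}
\]
has probability at most $e^{-i^2}$. These events are independent for different $j$. The probability that more than $|V_n|/i$ of them occur is therefore at most $(2e^{-i})^{|V_n|}$.

By Lemma \ref{lem:apriori}, at every other site $(\Y^{n,j},U^j)$ lies in a compact set $\mathcal K'_i\subset\bar\T\times\T$ that does not depend on $n$ or $j$. Consider the stationary measures whose one-site marginal gives mass at least $1-1/i$ to $\mathcal K'_i$ for all $i\ge i_0$. They form a compact set. The probability that $\hat\pi^n$ lies outside it is at most $2(2e^{-i_0})^{|V_n|}$, and $i_0$ is arbitrary.
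\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lln}]
We count self-avoiding paths, as is done for jump systems in \cite{GM}. Put $\bar p=\sum_kp_k$. Under $\rho^{\Z^d}$, the presence of a given self-avoiding path from $0$ to $j$ is independent of $Y^j$. For each Borel set $B\subset\bar\T$, a union bound gives
\[
\Prob\big(Y^j\in B\text{ for some }j\in B_N(0)\big)\le(1+\bar p)^N\rho(B).
\]
For all $\epsilon,\lambda>0$ we have $\Prob(D_0>\epsilon N)\le\exp(\bar pe^\lambda-\lambda\epsilon N)$. If $\kappa=1$, we also have $\Prob(\log(1+\norm{w^0}_T)>\lambda N)=O(e^{-a\lambda N})$. Taking $\lambda$ large and using the Borel--Cantelli lemma, we obtain \eqref{eq:tame}. So $\rho^{\Z^d}$ is tame.

If $\hat I(\pi)=0$, then \eqref{eq:contract} and \eqref{eq:h} show that the input marginal of $\pi$ is $\rho^{\Z^d}$. By Theorem \ref{thm:long}, $\pi=\hat\Psi(\rho^{\Z^d})$. As $\hat I$ is good, $\mu_*$ is the only zero of $I$, and $I$ has a positive infimum outside every ball around $\mu_*$. The upper bound of the LDP and the Borel--Cantelli lemma complete the proof.
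\end{proof}

\end{document}
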